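# Exact Score-Based Learning of Maximal Ancestral Graphs Can Need Exponentially Fewer Samples than Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximal ancestral graph (MAG) stands for a list of conditional independences, so one might expect its likelihood to reveal little that independence tests miss. For Gaussian Bayesian networks this is true up to polynomial factors. We prove that it is false for MAGs. We construct faithful Gaussian MAG models on $n$ nodes, of bounded degree and bounded condition number, whose equivalence class is found by exact score-based search from polynomially many samples. Every algorithm that sees only the outcomes of partial correlation tests, with polynomially decreasing thresholds, still fails at sample sizes $2^{\Omega(n)}$. We also determine how large the gap can be. For c-components of size at most $c$ and condition number $\kappa$, the misfit of a MAG in likelihood can exceed its largest squared independence violation by a factor $\kappa^{\Theta(c)}$, and by no more up to a polynomial in $n$.

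## 1 INTRODUCTION

Maximal ancestral graphs [Richardson and Spirtes, 2002] are learned in two ways. Constraint-based methods test conditional independences and look for a graph that explains the outcomes [Spirtes et al., 1993, Colombo et al., 2012, Hyttinen et al., 2014, Bernstein et al., 2020]. Score-based methods maximize a penalized likelihood, either greedily [Tsirlis et al., 2018] or, since the work of Rantanen et al. [2021] and Chen et al. [2021], exactly. Exact search is expensive. The case that Rantanen et al. make for it is statistical: they expect the Gaussian BIC score to use limited data better than tests, or objectives built from tests.

The evidence for this expectation has been empirical [Triantafillou and Tsamardinos, 2016]. Known theory does not separate the two approaches. Near-violations of faithfulness defeat particular algorithms [Uhler et al., 2013], but other test-based algorithms need weaker assumptions [Raskutti and Uhler, 2018]. Long discriminating paths make different MAG models nearly coincide [Evans, 2020], but this hurts the likelihood too. For poly-forests, tests attain the minimax sample complexity [Gao et al., 2025]. For any directed acyclic graph (DAG), the misfit in likelihood is a sum of conditional mutual informations, so a badly fitting DAG fails some test (see also Zhao [2026]). Linear combinations of entropies have been proposed as scores for MAGs as well [Andrews et al., 2022, Hu and Evans, 2024].

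In this work, we show that latent confounding gives the likelihood an exponential advantage. We construct two well-conditioned models whose entropies, and hence absolute partial correlations, all agree up to $2^{-\Omega(n)}$. Yet each has its own sparsest MAG, and every non-equivalent MAG with no more edges misfits by a constant. We then prove a matching upper bound in terms of the c-component size, the parameter by which Rantanen et al. limit their search. To our knowledge, no superpolynomial separation between the two approaches was previously known.

The main new ingredient is an ancestral graph that amplifies a signal exponentially while its covariance matrix stays well conditioned. We combine it with two known ideas. Signs around a long cycle are hard to read from principal minors, as in the learning of determinantal point processes [Urschel et al., 2017]. Energy minimization can be analyzed by random walks on electrical networks [Doyle and Snell, 1984].

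## 2 GAUSSIAN MAGS, SCORES AND TESTS

We consider graphs with directed and bidirected edges on a set $V$ of $n$ nodes. The ancestors $\mathrm{an}(v)$ of $v$ include $v$. A path is *inducing* if each interior node is a collider and an ancestor of an endpoint.

**Definition 1 (MAG).** A graph is *ancestral* if it has no directed cycle and no edge $u\leftrightarrow v$ with $u\in\mathrm{an}(v)$. It is a *MAG* if, in addition, no inducing path joins two non-adjacent nodes. Its *c-components* are the connected components of its bidirected part.

The model $\mathcal M(G)$ consists of the matrices $\Sigma=R^{-1}\Omega R^{-\top}$ with $R=I-B$. Here $B_{vu}=0$ unless $u\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ for $u\neq v$ unless $u\leftrightarrow v$.

We write $\rho_{uv|K}$ for a partial correlation and $\Sigma_K$ for a principal submatrix. The *residual vector* $r_{v|K}$ minimizes $r^\top\Sigma r$ among vectors with $r(v)=1$ and support in $K\cup\{v\}$. Thus $\Sigma r_{v|K}$ vanishes on $K$. Unit vectors are denoted $e_v$, and $C$ denotes a sufficiently large absolute constant. We use four standard facts.

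**(F1)** If $K$ m-separates $u$ and $v$ in a MAG $G$, then $\rho_{uv|K}=0$ on $\mathcal M(G)$. The *faithful* matrices, which have no other vanishing partial correlations, are dense in $\mathcal M(G)$. Non-adjacent nodes $u,v$ are m-separated by $\mathrm{an}(\{u,v\})\setminus\{u,v\}$ [Richardson and Spirtes, 2002].

**(F2)** For $\Sigma\in\mathcal M(G)$, row $v$ of $R$ is $R_v=r_{v|\mathrm{pa}(v)}$, because the error of $v$ is uncorrelated with its proper ancestors. Moreover, $R_u^\top\Sigma R_v=0$ for $u\ne v$ unless $u\leftrightarrow v$.

**(F3)** The Gaussian divergence $\mathrm{KL}(\Sigma\|\Sigma')$ and $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F^2$ are within constant factors whenever either is at most $1/4$.

**(F4)** Let $S$ be the sample covariance of $N\ge Cn$ observations. With probability at least $1-2e^{-n}$, we have $(1-\xi)\Sigma\preceq S\preceq(1+\xi)\Sigma$ with $\xi=O(\sqrt{n/N})$ [Vershynin, 2018, Theorem 4.6.1]. Then $\mathrm{KL}(S\|\Sigma)=O(n^2/N)$. Since Schur complements are monotone, all sample partial correlations $\hat\rho_{uv|K}$ then have error $O(\sqrt{n/N})$.

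The likelihood and the tests measure the misfit of $G$ by, respectively,
$$D(\Sigma,G)=\inf_{\Sigma'\in\mathcal M(G)}\mathrm{KL}(\Sigma\|\Sigma'),\qquad \varepsilon(\Sigma,G)=\max|\rho_{uv|K}|,$$
where the maximum is over the m-separations of $G$, and is $0$ if there are none. Up to a term independent of $G$, the penalized log-likelihood is
$$s_\lambda(G)=-N\,D(S,G)-\lambda\,|E(G)|.$$
The BIC score has $\lambda=\frac12\ln N$. *Exact search* returns a maximizer of $s_\lambda$.

**Definition 2 (margin).** A pair $(G,\Sigma)$ with $\Sigma\in\mathcal M(G)$ has *margin* $\Delta\in(0,1]$ in a class of MAGs if $D(\Sigma,H)\ge\Delta$ for every $H$ in the class that has at most $|E(G)|$ edges and is not Markov equivalent to $G$.

**Lemma 1.** *Let $(G,\Sigma)$ have margin $\Delta$ in a class, and let $N\ge Cn^2(1+\lambda)/\Delta$. With probability at least $1-2e^{-n}$, $G$ outscores every non-equivalent MAG in the class with no more edges. If $\lambda\ge Cn^2$, it also outscores every MAG with more edges.*

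*Proof.* On the event in (F4), $N\,D(S,G)=O(n^2)$, which gives the second claim. If $s_\lambda(H)\ge s_\lambda(G)$, then $D(S,H)=O(n^2(1+\lambda)/N)$. By (F3) and the triangle inequality, the same bound holds for $D(\Sigma,H)$, so $D(\Sigma,H)<\Delta$. $\square$

**Definition 3 (test-based algorithm).** A *test-based algorithm* with thresholds $t_N>0$ is told, for every triple $(u,v,K)$, whether $|\hat\rho_{uv|K}|\le t_N$. It has no other access to the data, but may use randomness and unlimited computation.

## 3 SCORES VERSUS TESTS

Rantanen et al. [2021, Section 4] observe that in $v_1\to v_3\leftrightarrow v_4\leftarrow v_2$, the first edge may repay its penalty only when $v_4$ is present. This is the efficiency gain of seemingly unrelated regressions [Zellner, 1962]. A variant shows that the likelihood can detect what every test misses.

Add the edge $v_1\to v_2$. For independent standard normals $\xi_i$, put
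$$v_1=\xi_1,\quad v_2=\xi_1+\delta\xi_2,\quad v_3=\xi_3+\delta(\xi_2+\xi_4),\quad v_4=\xi_3 .$$
The only separations are of $v_1,v_4$ by $v_2$ and of $v_2,v_3$ by $v_1$, so $\varepsilon\le\delta$. The covariance matrix of $(v_3-\alpha v_1,\,v_4-\beta v_2)$ has determinant at least $\delta^2(1+\beta^2+(1+\beta)^2)\ge\frac32\delta^2$, against $\delta^2$ for the unrestricted regression. Hence $D\ge\frac12\ln\frac32$.

This example becomes singular as $\delta\to0$ and concerns only one graph. Our main theorem keeps the covariance well conditioned and takes all competing MAGs into account. It is proven in Section 4.

**Theorem 1.** *For every integer $m\ge1$ and real $\gamma\ge2$, there are MAGs $G_+,G_-$ on the same $n=\Theta(m)$ nodes, with different skeletons and degrees at most $C$, and matrices $\Sigma_\sigma$ faithful to $G_\sigma$ for $\sigma=\pm$, such that:*

1. *The eigenvalues of $\Sigma_\sigma$ lie in $[\gamma^{-C},\gamma^C]$.*
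2. *The pair $(G_\sigma,\Sigma_\sigma)$ has margin $\gamma^{-C}$ in the class of all MAGs.*
3. *For every $K\subseteq V$, $\;|\ln\det(\Sigma_+)_K-\ln\det(\Sigma_-)_K|\le\gamma^{-2m}/4$.*
4. *The nodes have integer levels $\ell(v)$, with at most $C$ nodes per level, such that under both matrices $|\rho_{uv|K}|\le\gamma^{C-|\ell(u)-\ell(v)|/2}$ for all $u,v,K$.*

Since $\ln(1-\rho_{uv|K}^2)$ is a signed sum of four log-determinants, part 3 gives
$$\big|\,|\rho^+_{uv|K}|-|\rho^-_{uv|K}|\,\big|\le\gamma^{-m}\quad\text{for all }u,v,K.\tag{1}$$
In particular, $\varepsilon(\Sigma_+,G_-)\le\gamma^{-m}$ while $D(\Sigma_+,G_-)\ge\gamma^{-C}$. For large $m$, the ratio $D/\varepsilon^2$ is therefore $\kappa^{\Omega(c)}$, where $\kappa=\gamma^{2C}$ bounds the condition number and $c\le n$ is the c-component size. The next theorem, proven in Section 5, shows that this is the worst case.

**Theorem 2.** *Let $G$ be a MAG with c-components of size at most $c$, and let $\Sigma$ have condition number at most $\kappa$, where $\kappa\ge2$. Then*
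$$D(\Sigma,G)\le n^4\kappa^{Cc}\,\varepsilon(\Sigma,G)^2 .$$

For a DAG, the chain rule writes $D$ as a sum of at most $\binom n2$ terms $-\frac12\ln(1-\rho^2)$, each belonging to a separation. So $D\le n^2\varepsilon^2$ whenever $\varepsilon\le\frac12$, regardless of $\kappa$.

### 3.1 WHEN TESTS FAIL

Fix $\gamma$. By Lemma 1, exact BIC search over all MAGs with at most $|E(G_\sigma)|$ edges finds the class of $G_\sigma$ from $O(n^2\log n)$ samples. With $\lambda=n^2\ln N$, no edge limit is needed and $O(n^4\log n)$ samples suffice.

Say that *tests fail at $N$* if every test-based algorithm, given $N$ samples, returns a wrong equivalence class with probability at least $\frac12-e^{-n}$ under one of $\Sigma_+,\Sigma_-$. The algorithm may know both candidates. Part (a) below uses thresholds of the form found in high-dimensional consistency proofs [Kalisch and Bühlmann, 2007].

**Corollary 1.**

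*(a) Let $t_N=N^{-\beta}$ with $0<\beta<\frac12$. There is a constant $\gamma$ such that, whenever $n^{12/(1-2\beta)}\le N_0\le\gamma^{2m}$, tests fail at all but an $O(n^{-1/2})$ fraction of the sample sizes in $[N_0,2N_0]$. In particular, they fail at sample sizes $2^{\Omega(n)}$.*

*(b) Let $t_N\to0$, $t_N\sqrt N\to\infty$ and $t_{N+1}\ge t_N/2$. For every $m$ and all sufficiently large $\gamma$, tests fail at some $N\ge\gamma^m$. Unrestricted exact BIC search succeeds with probability at least $1-2e^{-n}$ at every $N\ge\gamma^{2C}$.*

*Proof.* By (1) and (F4), tests fail at $N$ if $t_N$ is farther than $\gamma^{-m}+C\sqrt{n/N}$ from every value $|\rho^+_{uv|K}|$. Indeed, one fixed list of outcomes then has probability at least $1-2e^{-n}$ under both matrices.

(a) If $|\rho_{uz|K}|,|\rho_{vz|K}|\le x\le\frac12$, the recursion for partial correlations shows that adding $z$ to $K$ changes $\rho_{uv|K}$ by $O(x^2)$. Put $L=\lceil 2C+2+\log_\gamma N_0\rceil$. By part 4 of Theorem 1, deleting from $K$ all nodes more than $L$ levels away from both $u$ and $v$ changes $\rho_{uv|K}$ by $O(\gamma^{2C-L})=O(1/N_0)$.

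Hence every $|\rho^+_{uv|K}|$ is within $O(1/N_0)$ of one of $n^22^{O(L)}$ numbers. For a large constant $\gamma$, this count is $O(n^2N_0^{(1-2\beta)/4})$. Each of these numbers is within $O(\sqrt{n/N_0})$ of $t_N$ for an $O(\sqrt n\,N_0^{\beta-1/2})$ fraction of $N\in[N_0,2N_0]$. The total fraction is $O(n^{5/2}N_0^{-(1-2\beta)/4})=O(n^{-1/2})$.

(b) The number of triples does not depend on $\gamma$. For large $\gamma$ there is thus a $\tau\in[\gamma^{-3m/4},\gamma^{-m/2}]$ such that no $|\rho^+_{uv|K}|$ lies in $[\tau/4,2\tau]$. Take the first $N$ with $t_N\le\tau$. Then $t_N>\tau/2$, and both $\gamma^{-m}$ and $N^{-1/2}$ are $o(\tau)$ as $\gamma\to\infty$. So $N\ge\gamma^m$ and tests fail at $N$. The claim about BIC follows from Lemma 1, since $\frac12\ln N\ge Cn^2$ for large $\gamma$. $\square$

Methods that weight their tests, or combine entropies, are covered in a weaker sense, analogous to statistical query bounds [Kearns, 1998]. By part 3 and (1), no method can be correct on both models if it is given only entropies and absolute partial correlations, each with an adversarial error of size $\gamma^{-m}$. Some such restriction is unavoidable, since a method given the exact signed sample correlations could compute the score itself.

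### 3.2 WHEN TESTS SUFFICE

**Corollary 2.** *Let $G$ belong to the class of MAGs with c-components of size at most $c$, and let $(G,\Sigma)$ have margin $\Delta$ in this class. Let $\kappa$ be as in Theorem 2. With a suitable threshold, a test-based algorithm finds the class of $G$ from $O(n^5\kappa^{Cc}/\Delta)$ samples, with probability at least $1-2e^{-n}$. For $c=1$, $O(n^3/\Delta)$ samples suffice.*

*Proof.* Every competitor $H$ in Definition 2 has $\varepsilon(\Sigma,H)\ge\varepsilon_*$, where $\varepsilon_*^2=\Delta/(n^4\kappa^{Cc})$ in general and $\varepsilon_*^2=\Delta/(4n^2)$ for $c=1$. Use the threshold $\varepsilon_*/3$, and return a sparsest graph in the class whose separations are all accepted. By (F4), $G$ is accepted and no competitor is. $\square$

Corollary 2 assumes no form of faithfulness. Thus near-unfaithfulness alone does not explain Corollary 1: no such gap exists for DAGs.

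## 4 CONSTRUCTING THE SEPARATION

A node $a$ will have one exponentially weak edge, into either $b_+$ or $b_-$. Both of these nodes feed two amplifiers, $b_+$ with equal signs and $b_-$ with opposite signs. The signal from $a$ becomes visible only at the far ends of the amplifiers. Their relative sign identifies the edge but barely affects any entropy. Additional nodes force every competing MAG to contain the amplifiers.

We write $O_\gamma(x)$ for a quantity of norm at most $\gamma^{O(1)}x$, and $\Omega_\gamma(x)$ for one that is at least $\gamma^{-O(1)}x$. We use parameters $\theta=\gamma^{-C_1}$ and $\eta=\gamma^{-C_2}$. The hidden exponents do not depend on $m$, $C_1$ or $C_2$. We choose $C_1$ large and then $C_2$ much larger, so that $O_\gamma(\sqrt\eta)$ is negligible against $\theta$.

The following is immediate from the Schur complement formula. Suppose that $\Sigma$ and $\Sigma^{-1}$ are $O_\gamma(1)$ and that $\Sigma$ is perturbed by a small symmetric $E$. Then, uniformly in $K$, the vector $r_{v|K}$ changes by $O_\gamma(\|E\|)$, and the partial covariance of $u,v$ given $K$ changes by
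$$r_{u|K}^\top E\,r_{v|K}+O_\gamma(\|E\|^2).\tag{2}$$

### 4.1 AN AMPLIFIER

The amplifier has nodes $x_k,y_k,z_k$ at each level $k=0,\dots,m$. For $k<m$, each node $v$ at level $k$ has an edge with coefficient $\gamma$ into its only child $\mathrm{ch}(v)=x_{k+1}$. This defines $R=I-B$. At level $m$ we put $\mathrm{ch}(v)=o$, where the *ground* $o$ has level $m+1$ and is not a variable.

The *links* are:

- the three pairs within each level;
- the four pairs between $\{y_k,z_k\}$ and $\{y_{k+1},z_{k+1}\}$, for each $k<m$;
- the pairs $y_mo$ and $z_mo$.

Write each link once as $uv$, with $k=\ell(u)\le\ell(v)$. In these three cases, respectively, define
$$f_{uv}=e_u-e_v,\qquad f_{uv}=e_u+\gamma e_{x_{k+1}}-\gamma e_v,\qquad f_{uo}=e_u .$$
Direct calculation gives $Rf_{uv}=e_u-e_v$, $\;e_u-\gamma e_v$ and $e_u$, respectively. The covariance of the amplifier is $A=\sum f_{uv}f_{uv}^\top$. Each link between two variables thus acts as a latent confounder whose downstream effects cancel. In contrast, an input of size $\gamma$ at $x_1$ has the growing effect
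$$g=\gamma R^{-1}e_{x_1}=\sum_{k=1}^m\gamma^ke_{x_k}.$$

For a vector $r$, define its *potential* by $\varphi(o)=0$ and $\varphi(v)-\varphi(\mathrm{ch}(v))=\gamma^{\ell(v)}r(v)$. Then
$$r\cdot f_{uv}=\gamma^{-\ell(u)}\big(\varphi(u)-\varphi(v)\big),\qquad r\cdot g=\varphi(x_1)-\varphi(o).\tag{3}$$

**Lemma 2.** *Let $A'=\sum\alpha_{uv}f_{uv}f_{uv}^\top$ with all $\alpha_{uv}\in[\frac12,1]$. Let $r=r_{w|K}$ under $A'$, where $\ell(w)=k$.*

*(a) Both $A'$ and its inverse are $O_\gamma(1)$.*

*(b) We have $|r\cdot g|\le\gamma^k$, and $|r(v)|\le\gamma^{k-\ell(v)}$ for every $v$.*

*(c) If $A'=A$, then $|r\cdot f_{uv}|=\Omega_\gamma(1)$ for every link $uv$ containing $w$.*

*Proof.* (a) Each $e_v$ is a combination of at most three nearby link vectors, with coefficients at most $\gamma$ in absolute value. For example, $e_{y_k}=f_{y_ky_{k+1}}-\gamma(e_{x_{k+1}}-e_{y_{k+1}})$. This bounds $A'$ from below. The upper bound holds because each node lies in the support of boundedly many link vectors.

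(b) By (3), $r^\top A'r$ is the energy of $\varphi$ in the network of links with conductances $\alpha_{uv}\gamma^{-2\ell(u)}$. The pairs $\{v,\mathrm{ch}(v)\}$ form a tree. Contract those with $v\notin K\cup\{w\}$, and call the resulting classes *cells*. Then $w$ and $\mathrm{ch}(w)$ lie in different cells. Let $T$ be the cell of $\mathrm{ch}(w)$.

The function $h=(\varphi(w)-\varphi)/\gamma^k$ minimizes energy among functions that are constant on cells, equal $0$ at $w$ and equal $1$ on $T$. Hence $h(v)$ is the probability that the random walk on the contracted network, started at the cell of $v$, reaches $T$ before the cell of $w$. In particular $0\le h\le1$, which gives (b).

(c) By (3), it suffices to show $h(v)=\Omega_\gamma(1)$ for every $v$ linked to $w$.

First let $v\in\{y_{k+1},z_{k+1}\}$. If $k=m$, read $o$ for these nodes; then $h(o)=1$. If the cell of $v$ is not $T$, it avoids $x_{k+1}$ and so contains no node of level at most $k$. Its total conductance is therefore $O(\gamma^{-2k})$. The link from $v$ to $x_{k+1}$ has conductance $\gamma^{-2k-2}$, so $h(v)=\Omega_\gamma(1)$.

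Next let $v\in\{y_k,z_k\}\setminus\{w\}$. Its cell is $T$ or $\{v\}$. In the latter case the walk steps to the cell of $y_{k+1}$ with probability $\Omega_\gamma(1)$. So again $h(v)=\Omega_\gamma(1)$. These two cases settle $w=x_k$.

Finally, by symmetry, let $w=y_k$, whose cell is $\{y_k\}$. Its remaining links end in the set $U$ consisting of $x_k$ and all nodes of level below $k$. A cell that meets $U$ is either $T$ or contained in $U$. The links leaving $U$ come in pairs $vy_k,vz_k$ of equal conductance. Thus $h(v)\ge h(z_k)/2$ for all $v\in U$. $\square$

### 4.2 THE GRAPHS AND THEIR PARAMETERS

**The core.** Take two amplifiers, marked $1$ and $2$, and nodes $b_+,b_-$ at level $0$. Add edges $b_\sigma\to x_1^1$ and $b_\sigma\to x_1^2$ with coefficients $\gamma\theta$ and $\sigma\gamma\theta$, and extend $R$ accordingly. The core has covariance
$$\Phi=A^1+A^2+\sum_{\sigma=\pm}\omega_\sigma\omega_\sigma^\top,\qquad \omega_\sigma=e_{b_\sigma}-\theta e_{x_0^1}-\sigma\theta e_{x_0^2},$$
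where matrices are padded with zeros. It is within $O(\theta)$ of $A\oplus A\oplus I_2$.

We have $R\omega_\sigma=\omega_\sigma$. The nonzero off-diagonal entries of $R\Phi R^\top$ are therefore at the links between variables and at the four pairs $b_\sigma x_0^i$. (The two contributions at $x_0^1x_0^2$ cancel.) These entries have absolute value at least $\theta$, and we place bidirected edges at them.

**Probes.** The *probes* are the link vectors of both amplifiers, together with six further vectors
$$e_{b_\sigma}-\theta e_{u^1}-\sigma\theta e_{u^2}+f_{uv}^1+f_{uv}^2,\tag{4}$$
one for each sign $\sigma$ and each link $uv$ within level $0$. For a probe $f$, let $\partial f$ be the support of $Rf$. For a link vector, this is the link without the ground. For (4), it is $\{b_\sigma,u^1,v^1,u^2,v^2\}$. The level of $f$ is the least level in $\partial f$.

**Proxies.** For each probe $f$, add $M$ *proxy pairs* $(p,q)$ at the level of $f$, where $M$ is an absolute constant fixed in Lemma 6. The nodes $p,q$ have variance $1$ and covariance $\eta$, and the covariance vector of $p$ with the core is $\eta f$. All their other covariances are zero. Add the edge $q\leftrightarrow p$, and edges $p\leftrightarrow w$ for $w\in\partial f$.

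Finally, add an isolated node $a$ of variance $1$ at level $m$. Call the resulting graph $G_0$ and the covariance matrix $\Sigma_0$. Then $\Sigma_0=\Phi\oplus I+O_\gamma(\eta)$. Extending $R$ by the identity shows that $\Sigma_0\in\mathcal M(G_0)$.

**The weak edge.** Let $G_\sigma$ be $G_0$ with the edge $a\to b_\sigma$, of coefficient $\delta=\eta^4\gamma^{-m}$. This gives
$$\Sigma_\sigma=(I+\mu_\sigma e_a^\top)\,\Sigma_0\,(I+e_a\mu_\sigma^\top),\qquad \mu_\sigma=\delta\,(e_{b_\sigma}+\theta g^1+\sigma\theta g^2).\tag{5}$$
Thus $\|\Sigma_\sigma-\Sigma_0\|=O(\eta^4)$, and the covariances of $a$ with $x_m^1$ and $x_m^2$ are $\theta\eta^4$ and $\sigma\theta\eta^4$. By Lemma 2(a), the matrices $\Phi,\Sigma_0,\Sigma_\pm$ and their inverses are $O_\gamma(1)$.

**Lemma 3.** *The graphs $G_0,G_+,G_-$ are MAGs.*

*Proof.* The directed part is acyclic, and no bidirected edge joins a node to an ancestor. Suppose an inducing path joins non-adjacent nodes $u,v$. By the argument of Rantanen et al. [2021, Lemma 1], which needs only ancestrality, it has the form $u\leftrightarrow u'\cdots v'\leftrightarrow v$ with $u'\in\mathrm{an}(v)$ and $v'\in\mathrm{an}(u)$.

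Hence $u$ and $v$ are both $x$-nodes of positive level. If they lie in the same amplifier, say $u\in\mathrm{an}(v)$, then $v'\leftrightarrow v$ violates ancestrality. Otherwise $u'$ is a proxy or lies in the amplifier of $u$, so it is not an ancestor of $v$. $\square$

### 4.3 COMPARING THE INDEPENDENCE STATISTICS

**Lemma 4.** *The matrices (5) satisfy parts 3 and 4 of Theorem 1, with strict inequalities.*

*Proof.* Fix $K$, and let $L$ be its set of core nodes. Under $\Sigma_0$, conditioning on $K\setminus L$ subtracts $\sum_f\alpha_fff^\top$ from $\Phi$, where $f$ runs over the probes and $0\le\alpha_f\le2M\eta^2\le\frac12$. The conditional covariance of $L$ is thus $Z+E$. Here $Z$ is a principal submatrix of $A'\oplus A''\oplus I_2$, with $A',A''$ as in Lemma 2, and $E=O_\gamma(1)$ is supported on level $0$. Therefore
$$(Z+E)^{-1}=Z^{-1}-Z^{-1}FZ^{-1},\qquad F=E-E(Z+E)^{-1}E,\tag{6}$$
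and $F=O_\gamma(1)$ is also supported on level $0$. Row $w$ of $Z^{-1}$ is an $O_\gamma(1)$ multiple of the residual vector $r_{w|L\setminus\{w\}}$ under $Z$.

*Part 3.* If $a\in K$, both determinants equal $\det(\Sigma_0)_K$ by (5). Otherwise, restricting $\mu_\sigma$ to $L$,
$$\det(\Sigma_\sigma)_K=\det(\Sigma_0)_K\cdot\big(1+\mu_\sigma^\top(Z+E)^{-1}\mu_\sigma\big).$$
By Lemma 2(b), the level-$0$ entries of $Z^{-1}\mu_\sigma$ are $O_\gamma(\delta)$. By (6), the quadratic form is $\mu_\sigma^\top Z^{-1}\mu_\sigma+O_\gamma(\delta^2)$. As $Z$ is block diagonal, the first term changes by at most $\delta^2$ when $\sigma$ changes. The log-determinants thus differ by $O_\gamma(\eta^8)\gamma^{-2m}<\gamma^{-2m}/4$.

*Part 4.* We conjugate by exponential weights, as in Combes and Thomas [1973]. Let $W=\mathrm{diag}(\gamma^{\ell(v)/2})$, and call a matrix $X$ *local* if $WXW^{-1}=O_\gamma(1)$. Sums and products of boundedly many local matrices are local. So is every $O_\gamma(1)$ matrix that connects only equal or adjacent levels.

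By Lemma 2(b) and symmetry, $(Z^{-1})_{uv}=O_\gamma(1)\gamma^{-|\ell(u)-\ell(v)|}$. Bounding row and column sums shows that $Z^{-1}$ is local. By (6), so is $(Z+E)^{-1}$. The block inversion formula then shows that $Q=((\Sigma_0)_K)^{-1}$ is local, since its other factors connect only equal or adjacent levels.

Let $\mu$ be $\mu_\sigma$ restricted to $K$. We have $\|W\mu\|=O(\gamma^{m/2})$ and $\|W^{-1}\mu\|=O(\gamma^{-m/2})$, so $\mu\mu^\top$, $\mu e_a^\top$ and $e_a\mu^\top$ are local. The inverse of $(\Sigma_\sigma)_K$ is
$$(I-e_a\mu^\top)Q(I-\mu e_a^\top)\quad\text{or}\quad Q-\frac{Q\mu\mu^\top Q}{1+\mu^\top Q\mu},$$
according to whether $a\in K$ or not. It is local and symmetric, so its $(u,v)$ entry is $O_\gamma(1)\gamma^{-|\ell(u)-\ell(v)|/2}$. Normalizing by its diagonal, which is $\Omega_\gamma(1)$, bounds $\rho_{uv|K\setminus\{u,v\}}$. $\square$

### 4.4 RULING OUT ALL OTHER MAGS

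It remains to establish the margin. The first lemma shows that the probes recognize the true regressions. A probe and a node are *near* if their levels differ by at most $2$.

**Lemma 5.** *Let $r=r_{w|K}$ under $\Phi$.*

*(a) If $w\in\partial f$ for a probe $f$, then $|r\cdot f|=\Omega_\gamma(1)$.*

*(b) Suppose $r\cdot f=O_\gamma(\eta)$ for every probe $f$ near $w$ with $w\notin\partial f$. Then $\mathrm{pa}_{G_0}(w)\subseteq K$ and $r=R_w+O_\gamma(\sqrt\eta)$.*

*Proof.* (a) Replacing $\Phi$ by $A\oplus A\oplus I_2$, and dropping the $\theta$-terms in (4), changes $r\cdot f$ by $O_\gamma(\theta)$. The resulting value is $1$ if $w=b_\sigma$, and is bounded away from zero by Lemma 2(c) otherwise.

(b) Put $d=r-R_w$ and $k=\ell(w)$. Then $d(w)=0$. For the probes in the hypothesis, $R_w\cdot f=0$, so $d\cdot f=O_\gamma(\eta)$.

In each amplifier, the graph of links on the existing levels among $k-2,\dots,k+2$ stays connected when $w$ is deleted. By (3), the potential of $d$ varies by $O_\gamma(\eta)\gamma^k$ on these levels away from $w$. If $w$ is in the amplifier, its potential equals that of $\mathrm{ch}(w)$, because $d(w)=0$. Hence $d(v)=O_\gamma(\eta)$ for all amplifier nodes at levels $k-2,\dots,k+1$. If $k\le2$ and $b_\sigma\ne w$, one of the three probes (4) with sign $\sigma$ has $w\notin\partial f$. It gives $d(b_\sigma)=O_\gamma(\eta)$ as well.

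Each parent of $w$ has level $k-1$ and a coefficient of absolute value at least $\theta$. So $r$ is nonzero there, and $\mathrm{pa}_{G_0}(w)\subseteq K$. Consequently $d$ is supported on $K$, which gives $d^\top\Phi r=0$. The vector $\Phi R_w$ is supported on levels $k-2,\dots,k+1$, so
$$d^\top\Phi d=-d^\top\Phi R_w=O_\gamma(\eta).\qquad\square$$

The next lemma shows that omitting edges of $G_0$ costs more edges than it saves.

**Lemma 6.** *Let $H$ be a MAG with at most $|E(G_0)|+1$ edges, and let $\Sigma'\in\mathcal M(H)$ satisfy $\|\Sigma'-\Sigma_0\|\le\eta^3$. Then $H$ has all adjacencies of $G_0$. If it has no others, then $H=G_0$, except that edges $q\leftrightarrow p$ may be replaced by $q\to p$.*

*Proof.* Write $r_v=r_{v|\mathrm{pa}_H(v)}$ under $\Sigma'$, and $\Omega'_{uv}=r_u^\top\Sigma'r_v$. By (F2), $\Omega'_{uv}=0$ for $u\neq v$ unless $u\leftrightarrow v$ in $H$. For a core node $w$, the vector $r_w$ is within $O_\gamma(\eta)$ of the residual vector, under $\Phi$, of $w$ on its core parents in $H$.

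*Step 1: proxy adjacencies.* Let $(p,q)$ be a pair for $f$. Apply (2) at $\Phi\oplus I$. Given any set, the partial covariance of $p$ and $q$ under $\Sigma'$ is $\eta+O_\gamma(\eta^2)$. By Lemma 5(a), that of $p$ and any $w\in\partial f$ has absolute value $\Omega_\gamma(\eta)$. By (F1), $p$ is adjacent in $H$ to all these nodes. Moreover, $|r_w(p)|=\Omega_\gamma(\eta)$ if $w\in\partial f$ and $p\to w$ in $H$.

Call an edge of $H$ *extra* if its ends are non-adjacent in $G_0$. Call a proxy pair *clean* if it meets no extra edge. Call a probe *good* if it has at least two clean pairs.

*Step 2: parents of proxies.* Let $(p,q)$ and $(p',q')$ be distinct clean pairs for $f$. Let $P\subseteq\partial f$ be the set of core parents of $p$ in $H$, and put $\beta=\Phi_P^{-1}f_P$, padded with zeros. Define $\beta'$ likewise for $p'$. Then
$$r_p=e_p-\eta\beta-\eta\,\mathbf 1[q\to p]\,e_q+O_\gamma(\eta^3).$$
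Using $\beta\cdot f=\beta^\top\Phi\beta$, we obtain
$$0=\Omega'_{pp'}=-\eta^2\big(\beta^\top\Phi\beta+\beta'^\top\Phi\beta'-\beta^\top\Phi\beta'\big)+O_\gamma(\eta^3).$$
The bracket is at least $\frac12\beta^\top\Phi\beta=\frac12f_P^\top\Phi_P^{-1}f_P$. This is $\Omega_\gamma(1)$ unless $P=\emptyset$, since $|f(w)|\ge\frac12$ on $\partial f$. So $p$ has no core parent.

*Step 3: core edges.* For such a $p$ and a core node $w\notin\partial f$, we have $r_w(p)=r_w(q)=0$. Hence
$$0=\Omega'_{pw}=\eta\,f\cdot r_w+O_\gamma(\eta^3).$$
Suppose all probes near $w$ are good. Then Lemma 5(b) shows that $H$ contains all directed edges of $G_0$ into $w$, and that $r_w=R_w+O_\gamma(\sqrt\eta)$. If this holds at both ends of a core edge $u\leftrightarrow w$ of $G_0$, then $|\Omega'_{uw}|\ge\theta-O_\gamma(\sqrt\eta)>0$, so $u\leftrightarrow w$ in $H$.

*Step 4: counting.* For an absolute constant $C_0$, at most $C_0$ core edges have an end near any given probe. Set $M=2C_0+5$. Suppose $j$ probes are not good. Then at most $C_0j$ adjacencies of $G_0$ are missing from $H$. An extra edge meets at most two proxy pairs, so there are at least $(M-1)j/2=(C_0+2)j$ extra edges. The bound on $|E(H)|$ gives $2j\le1$. Thus $j=0$, and $H$ has all adjacencies of $G_0$ and all its core edge marks.

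*Step 5: the remaining marks.* Suppose there is no extra edge. Let $(p,q)$ be a pair for $f$, and let $w\in\partial f$. Step 2 excludes $w\to p$. If $p\to w$, then $e_p^\top\Sigma'r_w=0$, so
$$\Omega'_{qw}=e_q^\top\Sigma'r_w=\eta\,r_w(p)+O_\gamma(\eta^3).$$
This is nonzero by Step 1, a contradiction. Hence $p\leftrightarrow w$. If $p\to q$, then $r_q=e_q-\eta e_p+O_\gamma(\eta^3)$, so $\Omega'_{qw}=-\eta^2f\cdot r_w+O_\gamma(\eta^3)$. This is nonzero by Lemma 5(a), again a contradiction. $\square$

The one remaining edge is located by a sign.

**Lemma 7.** *Let $H$ be a MAG with at most $|E(G_\sigma)|$ edges. If some $\Sigma'\in\mathcal M(H)$ satisfies $\|\Sigma'-\Sigma_\sigma\|\le\eta^5$, then $H$ is Markov equivalent to $G_\sigma$.*

*Proof.* We have $\|\Sigma'-\Sigma_0\|=O(\eta^4)$, and
$$\Sigma'_{a,x_m^1}\ge\theta\eta^4/2,\qquad \sigma\,\Sigma'_{a,x_m^2}\ge\theta\eta^4/2.\tag{7}$$
So $a$ is not isolated in $H$. By Lemma 6, $H$ has the adjacencies of $G_0$ and exactly one more, between $a$ and some node $w$.

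Delete this edge, and set the covariances of $a$ with all other nodes to zero. The new matrix is in the model of the new MAG: if the edge was $a\to w$, its contribution is absorbed into the error of $w$. The matrix is still within $\eta^3$ of $\Sigma_0$. So, by Lemma 6, $H$ agrees with $G_0$ away from $a$, except possibly for edges $q\to p$.

Suppose $w\to a$. Then $\Sigma'_{av}=O_\gamma(\eta^4)\,\Sigma'_{wv}$ for all $v\ne a$. No node has nonzero $\Sigma_0$-covariance with both $x_m^1$ and $x_m^2$. One of the covariances in (7) is therefore $O_\gamma(\eta^8)$, a contradiction.

Thus the edge is $a\to w$ or $a\leftrightarrow w$. In either case, the covariances of $a$ with the other nodes are a common multiple of the total effects of $w$ on them. By (7), $w$ is an ancestor of both $x_m^1$ and $x_m^2$, so $w=b_\tau$ for some sign $\tau$.

There is exactly one directed path from $b_\tau$ to each of these two nodes. By (F2), the coefficients on these paths are within $O_\gamma(\eta^4)$ of those in $G_0$, so they have the same signs. The product of the two total effects thus has sign $\tau$, and (7) forces $\tau=\sigma$.

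Now $H$ and $G_\sigma$ differ only in marks at nodes of degree one, on edges that have an arrowhead at the other end. These marks do not affect m-separation. $\square$

*Proof of Theorem 1.* The graphs are MAGs by Lemma 3. Their size, their degrees and part 1 follow from Section 4.2. Parts 3 and 4 follow from Lemma 4.

By (F1), we may replace each $\Sigma_\sigma$ by an arbitrarily close faithful matrix in $\mathcal M(G_\sigma)$. This preserves the finitely many strict inequalities above. By Lemma 7, every non-equivalent model with no more edges remains at distance at least $\eta^5/2$. By (F3), its divergence is $\Omega_\gamma(\eta^{10})$, which proves part 2. $\square$

## 5 BOUNDED C-COMPONENTS

We turn to Theorem 2. The idea is that, to first order, independence violations are amplified only within c-components.

Scale $\Sigma$ so that $I\preceq\Sigma\preceq\kappa I$. Unless stated otherwise, lengths and angles of vectors refer to the inner product $r^\top\Sigma r'$. Put $R_v=r_{v|\mathrm{pa}_G(v)}$, and let $\Gamma=R\Sigma R^\top$ be the Gram matrix of these vectors. Each $R_v$ has length at most $\sqrt\kappa$, also in the Euclidean norm.

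For $|P|\le c$, the principal submatrix of $R$ on $P$ has determinant $1$. By Hadamard's inequality, the columns of its inverse have Euclidean norm at most $\kappa^{(c-1)/2}$. Therefore
$$\Gamma_P\succeq\kappa^{-2c}I.\tag{8}$$

Let $U_P$ be the span of $\{R_v:v\in P\}$. Let $\cos(P,Q)$ be the largest inner product of unit vectors in $U_P$ and $U_Q$, or $0$ if either set is empty. Put $\varepsilon=\varepsilon(\Sigma,G)$, $\varepsilon_0=\sqrt n\,\varepsilon$ and $\Lambda=4\sqrt\kappa$. Assume for now that
$$2n\kappa^{2c+1}\Lambda^{4c}\varepsilon_0\le1.\tag{9}$$

**Lemma 8.** *Let $X\subseteq V$ be closed under taking ancestors. Let $P,Q$ be disjoint unions of c-components of the induced subgraph $G_X$, each with at most $c$ nodes. Then*
$$\cos(P,Q)\le\Lambda^{|P|+|Q|}\varepsilon_0\qquad\text{and}\qquad\Gamma_X\succeq\tfrac12\kappa^{-2c}I.$$

*Proof.* The second claim follows from the first, applied to all pairs of c-components of $G_X$. Indeed, the entries of $\Gamma_X$ between different c-components form a matrix of norm at most $n\kappa\Lambda^{2c}\varepsilon_0\le\frac12\kappa^{-2c}$, and (8) bounds the diagonal blocks.

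We prove the first claim by induction on $|X|$, for nonempty $P,Q$. Removing a childless node of $G_X$ from $X$, $P$ and $Q$ preserves the hypotheses. So we may assume that every childless node lies in $P\cup Q$.

Let $v\in Q$ be childless. A unit vector of $U_Q$ has the form $y+\alpha R_v$ with $y\in U_{Q\setminus\{v\}}$. Its coordinate at $v$ is $\alpha$, so $|\alpha|\le1$. This gives
$$\cos(P,Q)\le(1+\sqrt\kappa)\cos(P,Q\setminus\{v\})+\sqrt\kappa\,\cos(P,\{v\}).\tag{10}$$
Up to exchanging $P$ and $Q$, there are three cases.

*Case 1: $Q$ contains two childless nodes $v,v'$.* Then $\cos(P,\{v\})\le\cos(P,Q\setminus\{v'\})$. The claim follows from (10) and induction.

*Case 2: $v\in Q$ is the only childless node.* Then $X=\mathrm{an}(v)$. Each $u\in X\setminus(\mathrm{pa}(v)\cup\{v\})$ is m-separated from $v$ by every set between $\mathrm{pa}(v)$ and $X\setminus\{u,v\}$. Add these nodes to the regression of $v$ one at a time. The residual variance is multiplied by at least $(1-\varepsilon^2)^n\ge1-\varepsilon_0^2$. Hence $\cos(P,\{v\})\le\varepsilon_0$, and (10) and induction apply.

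*Case 3: the childless nodes are exactly $u\in P$ and $v\in Q$.* They are non-adjacent, and $X=\mathrm{an}(\{u,v\})$. So $Y=X\setminus\{u,v\}$ m-separates them by (F1).

Let $\tilde u$ be a unit vector of $U_P$ orthogonal to $U_{P\setminus\{u\}}$, and define $\tilde v\in U_Q$ likewise. Let $\Pi$ be the projection onto $U_Y$, which is the space of vectors supported on $Y$. Then $\tilde u-\Pi\tilde u$ and $\tilde v-\Pi\tilde v$ are multiples of $r_{u|Y}$ and $r_{v|Y}$. Thus
$$|\langle\tilde u,\tilde v\rangle|\le\varepsilon+\|\Pi\tilde u\|\,\|\Pi\tilde v\|.$$
For $w\in Y$, the product $\langle\tilde u,R_w\rangle$ vanishes if $w\in P$. Otherwise, its absolute value is at most $\sqrt\kappa\Lambda^{2c}\varepsilon_0$, by induction for $X\setminus\{v\}$. The inductive bound on $\Gamma_Y$ and (9) give
$$\|\Pi\tilde u\|^2\le2\kappa^{2c}\cdot n\kappa\Lambda^{4c}\varepsilon_0^2\le\varepsilon_0,$$
and the same holds for $\tilde v$. Consequently,
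$$\cos(P,Q)\le\cos(P\setminus\{u\},Q)+\cos(P,Q\setminus\{v\})+2\varepsilon_0\le\Lambda^{|P|+|Q|}\varepsilon_0.\qquad\square$$

*Proof of Theorem 2.* If (9) fails, then $n^3\kappa^{O(c)}\varepsilon^2\ge1$. The theorem then follows from $D(\Sigma,G)\le\mathrm{KL}(\Sigma\|\mathrm{diag}\,\Sigma)\le\frac n2\ln\kappa$.

Otherwise, take distinct nodes $u,v$ not joined by a bidirected edge, and put $X=\mathrm{an}(\{u,v\})$. They lie in different c-components of $G_X$. Indeed, if one is an ancestor of the other, the descendant has no bidirected edge in $G_X$. If not, they are non-adjacent, and a bidirected path between them in $G_X$ would be inducing. Lemma 8 thus gives $|\Gamma_{uv}|\le\kappa\Lambda^{2c}\varepsilon_0$.

Let $\Omega$ be $\Gamma$ with all these entries set to zero. By Lemma 8 for $X=V$, and by (9),
$$\|\Gamma^{-1/2}\Omega\Gamma^{-1/2}-I\|_F\le2n\kappa^{2c+1}\Lambda^{2c}\varepsilon_0\le\tfrac12 .$$
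So $\Omega$ is positive definite and $R^{-1}\Omega R^{-\top}\in\mathcal M(G)$. By (F3), $D(\Sigma,G)\le\mathrm{KL}(\Gamma\|\Omega)\le n^3\kappa^{O(c)}\varepsilon^2$. $\square$

## 6 CONCLUSION

For Gaussian Bayesian networks, independence tests match the margin guarantee of exact score-based search up to polynomial factors. For MAGs they do not. The likelihood can locate an edge from polynomially many samples while the outcomes of all tests together remain uninformative at exponential sample sizes. The worst-case gap between the two measures of misfit is $\kappa^{\Theta(c)}$, up to a polynomial in $n$, so it grows with the c-components that make exact scoring expensive.

The separation is a worst-case result with unoptimized constants, and it assumes exact likelihood maximization. At polynomial sample sizes our guarantee uses an edge limit or an enlarged penalty; we do not know whether unrestricted BIC suffices there. Tests at a fixed significance level, which are not consistent, fall outside Corollary 1. How often substantial amplification occurs in real data, and whether it has a discrete counterpart, remain open.
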